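\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcounter{numitem}[subsection]
\newcommand*{\step}[1]{\refstepcounter{numitem}\medskip\textbf{\thenumitem. }\emph{#1.}}

\newcommand*{\E}{\mathsf E}
\newcommand*{\PP}{\mathsf P}
\newcommand*{\QQ}{\mathsf Q}
\newcommand*{\R}{\mathbb R}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\cG}{\mathcal G}
\newcommand*{\cE}{\mathcal E}
\newcommand*{\cM}{\mathcal M}
\newcommand*{\cN}{\mathcal N}
\newcommand*{\tm}{\widetilde m}
\newcommand*{\bA}{\bar A}
\DeclareMathOperator{\KL}{KL}

\title{Sequential tracking of an unobservable step signal\\
with unknown levels under Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
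\maketitle

\begin{abstract}
A $d$-dimensional Brownian motion is observed on $[0,T]$. Its drift is an
unknown deterministic step function with values in the unit ball and at most
$S$ jumps. The drift is tracked by a piecewise constant process, which pays
its integrated squared error and a fixed cost $c>0$ for each switch. For
$S\ge1$ and $T\ge3S$ we prove that the minimax cost is
\[
g\ell+S\bigl[(2+g)\ell-(g-d)\log\ell\bigr]+O(S),\qquad \ell=\log(T/S),
\]
where $g=g(c,d)>d$ is given explicitly by a free-boundary problem. We
construct a control, depending on $T/S$, which attains this expansion, and a
control, independent of $T$ and $S$, which attains its leading term.
\end{abstract}

\section{Introduction}
We study how to follow, in real time, a signal that changes abruptly many
times and is seen only as the drift of a Brownian motion, when each revision
of the estimate has a fixed price. Muravlev, Urusov and Zhitlukhin \cite{MUZ}
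solved such a problem for a symmetric Markov signal with two known levels and
a known jump rate. Here the levels are unknown points of a ball in $\R^d$,
there is no prior distribution, and the jumps may be arbitrarily small and
arbitrarily close to each other. The error is measured by the squared distance.

This is a multiple changepoint problem in which detection is only a part of
the task. After each change the new level has to be learned, and learning
requires repeated switching. As a result, the switching cost enters the
leading term of the risk. We find the minimax risk up to a bounded amount per
jump. If $\ell$ is the logarithm of the average time per jump, then a jump costs
\[
(2+g)\ell-(g-d)\log\ell+O(1).
\]
The constant $g>d$ is the optimal cost, per unit of logarithmic time, of
following a constant drift. The second term is negative because the
observations spent on detecting a jump also locate the new level, and no
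switches have to be paid for while they are collected.

The constant $g$ comes from an ergodic impulse control problem for the
rescaled running mean, which can be solved in closed form. The lower bound
combines its solution with an entropy argument. For the upper bound, the
running mean is restarted when a mixture test rejects homogeneity, and this
gives the leading term. A bounded remainder needs a further idea. A false
restart is expensive, so the test must be conservative, and its extra delay
is already of the order of the second term. We therefore act on earlier,
unconfirmed alarms, in a reversible way: a provisional estimate competes with
the current one under a hysteresis rule, and a false alarm costs only $O(1)$
on average.

Let us describe the closest earlier work. Tracking of hidden Markov chains
with finitely many known states was also studied by Gapeev \cite{Gapeev} and
by Bayraktar and Ludkovski \cite{BL}. Estimation of a current mean that jumps
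to unknown levels goes back to Chernoff and Zacks \cite{CZ}. Its minimax
version, in discrete time with sub-Gaussian noise and without switching
costs, was recently considered by Gafni, Iyengar and Zeevi \cite{GIZ}. They
use a restarted running mean, and obtain an upper bound of order
$(S+1)\log T$ and a lower bound of order $(S+1)\log(T/(S+1))$. A sharp leading
constant, again without switching costs, is known in source coding. For
finite-alphabet sources with a $d$-dimensional parameter and a fixed number of
changes, a change adds $(1+d/2)\log T$ to the redundancy (Merhav
\cite{Merhav}, Shamir and Merhav \cite{SM}). Since squared error is twice a
relative entropy, this agrees with the limit $2+d$ of our constant as $c\to0$.

Fixed costs of revising an estimate have been studied mostly when they are
small. Cai, Rosenbaum and Tankov \cite{CRT} treat observable It\^o targets,
and Cohen et al.\ \cite{Cohen} show that, for small costs, the rule for
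revising an estimate resembles a significance test. Our band control has this
form, but $c$ is arbitrary. Sherman and Koren \cite{SK} obtain orders of
regret for online optimization with few switches against a fixed comparator.
We are not aware of an earlier sharp constant for multiple changes to unknown
levels with a fixed switching cost, nor of an expansion with a bounded
remainder per change.

Several tools below are borrowed: recursive residuals \cite{BDE} and the
shift-invariant detection statistics built from them \cite{PS}, mixtures over
patterns of changes \cite{Willems,SM}, and the relation between causal squared
error and information \cite{Duncan}. The iterated logarithm in the delay of a
mixture detection rule is classical, see Pollak \cite{Pollak}.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:sol} gives the
main theorem and describes the controls. The proofs are in
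Section~\ref{sec:proofs}, except for two Gaussian estimates, which are left to
the appendix.

\section{The problem}\label{sec:prob}
Fix $d\ge1$ and $c>0$. Let $\Theta_S$ be the set of right-continuous step
functions $\theta\colon[0,\infty)\to\R^d$ with $|\theta_t|\le1$ and at most $S$
jumps. We observe
\[
X_t=\int_0^t\theta_s\,ds+W_t,\qquad t\ge0,
\]
where $W$ is a standard Brownian motion in $\R^d$. A \emph{control} is an
$\R^d$-valued c\`adl\`ag step process $A$ with $A_{0-}=0$, adapted to the
right-continuous filtration $(\cF_t)$ generated by $X$. Its \emph{cost} on a
time interval is the integral of $|A_t-\theta_t|^2$ plus $c$ times the number
of switches of $A$ in that interval. Set
\[
J_T(\theta,A)=\E\biggl[\int_0^T|A_t-\theta_t|^2dt
+c\sum_{0\le t\le T}I(A_t\ne A_{t-})\biggr],\qquad
V(T,S)=\inf_A\sup_{\theta\in\Theta_S}J_T(\theta,A).
\]
We want to find $V(T,S)$ and controls that attain it. Throughout,
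\[
n=T/S,\qquad \ell=\log n,
\]
and $C$ denotes positive constants that depend only on $c$ and $d$. Three
observations will be useful.

(i) The radius of the ball is a normalization. By Brownian scaling, the
problem with $|\theta_t|\le\mu$ has the value $V(\mu^2T,S)$.

(ii) Projecting a control on the unit ball does not increase its cost. In
lower bounds we may therefore assume that $|A_t|\le1$.

(iii) The difference between the errors of two controls is observable up to a
stochastic integral:
\begin{equation}\label{observable}
(|A|^2-|A'|^2)\,dt+2(A'-A)\cdot dX
=(|A-\theta|^2-|A'-\theta|^2)\,dt+2(A'-A)\cdot dW.
\end{equation}

\section{Solution of the problem}\label{sec:sol}
\subsection{Main result}
Let $M_t=X_t/t$ be the running mean. In logarithmic time, the rescaled
deviation $Z_t=\sqrt t\,(M_t-A_t)$ is associated with the operator
\[
Lf(z)=\frac12\sum_{i=1}^d\bigl(\partial_i^2f(z)+z_i\partial_if(z)\bigr).
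\]
Define
\begin{equation}\label{g}
\varphi(r)=2\int_0^1u^{d-1}\,\frac{1-e^{-r^2(1-u^2)/2}}{1-u^2}\,du,
\qquad g=\inf_{r>0}\frac{r^2+c}{\varphi(r)}.
\end{equation}

\begin{proposition}\label{prop}
The infimum in \eqref{g} is attained at a unique point $b$, and
$d<g\le d+b^2$. Let $\psi(z)=g\varphi(|z|)-|z|^2$ for $|z|\le b$ and
$\psi(z)=c$ for $|z|>b$. Then $\psi$ has a bounded Lipschitz gradient,
$0=\psi(0)\le\psi\le c$, and
\begin{equation}\label{HJB}
L\psi(z)+|z|^2+d\ \ge\ g+(|z|^2-b^2)^+,\qquad |z|\ne b,
\end{equation}
with equality for $|z|<b$.
\end{proposition}

\begin{theorem}\label{thm}
Let $d\ge1$ and $c>0$. There is $C=C(c,d)$ such that the following holds for
all integers $S\ge1$ and all $T\ge3S$.

(i) The minimax cost satisfies
\begin{equation}\label{main}
\Bigl|V(T,S)-g\ell-S\bigl[(2+g)\ell-(g-d)\log\ell\bigr]\Bigr|\le CS.
\end{equation}
The upper bound is attained by the control $A^*$ defined below, which depends
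only on $c$, $d$ and $T/S$.

(ii) The control $A^\circ$ defined below, which depends only on $c$ and $d$,
satisfies
\[
\sup_{\theta\in\Theta_S}J_T(\theta,A^\circ)\le g\ell+(2+g)S\ell+CS\sqrt\ell.
\]
\end{theorem}

\begin{remark}
The terms in \eqref{main} can be understood as follows. A jump of size of
order one is noticed after a time of order $\ell$. By then the error has
reached $2\ell+d\log\ell$, which is twice the information gathered about the
time and the size of the jump. Following the new level from age $\ell$ to age
$n$ costs $g\log(n/\ell)$. The separate term $g\ell$ pays for the initial
level.
\end{remark}

\begin{remark}
The constants are easy to compute from \eqref{g}. For $d=c=1$ one finds
$b\approx1.52$ and $g\approx2.02$, so the two main terms of the price of a
jump are approximately $4.02\,\ell-1.02\log\ell$.
\end{remark}

\subsection{Construction of the controls}\label{sec:controls}
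The \emph{band control} equals $0$ on $[0,1)$ and $M_1$ at time $1$.
Afterwards it is reset to $M_t$ each time $\sqrt t\,|M_t-A_{t-}|$ reaches $b$.

To test whether the drift has changed, put for $1\le s\le t$
\begin{gather*}
\xi_{s,t}=s(M_t-M_s),\qquad v_{s,t}=\frac{s(t-s)}t,\\
B(s,t)=\int_{\R^d}e^{x\cdot\xi_{s,t}-|x|^2v_{s,t}/2}\,\pi(dx),\qquad
\pi=\sum_{i\ge1}\frac{N(0,4^{2-i}\mathrm{Id})}{i(i+1)}.
\end{gather*}
Take $K\ge2$ and positive weights $q(1),q(2),\dots$ with sum at most $1/2$.
Consider a renewal sequence $s_0=0,s_1,s_2,\dots$ whose steps equal $x$ with
probability $q(x)$ and $\infty$ with the remaining probability. Let
$\Lambda_t$ be the average, over this sequence only, of
$\prod_{j\ge1:\,s_j<t}B(s_j,s_{j+1}\wedge t)$. The process $\Lambda$ is
continuous and $\Lambda_1=1$. Define
\[
\tau=\inf\{t\ge1:\Lambda_t\ge K(1+\log t)\}.
\]
The \emph{restarted control} $\bA$ follows the band control until $\tau$. It
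then begins again with the observations $X_{\tau+t}-X_\tau$, and so on. The
periods between restarts are called \emph{cycles}. Within a cycle, time and
observations are always counted from its beginning.

\medskip
The control $A^\circ$ is the restarted control with $K=2$ and
$q(x)=1/(4x(1+\log x)^2)$.

\medskip
The control $A^*$ uses a small constant $\delta>0$ and a large constant $n_0$,
both depending only on $c,d$ (see \eqref{delta} for $\delta$). If $n<n_0$, let
$A^*\equiv0$. Otherwise put $h=\lceil n^\delta\rceil$, $H=h^2$, and let $\bA$
be the restarted control with
\begin{equation}\label{q}
K=\ell^4,\qquad
q(x)=\frac16\biggl[\frac{e^{-x/n}}n+\frac{he^{-x/n}}n\,I(h\text{ divides }x)
+\frac{I(x\le\lceil\sqrt n\rceil)}{\lceil\sqrt n\rceil}\biggr].
\end{equation}
In each cycle define, for $j\ge1$,
\[
\sigma_j=\inf\bigl\{t:\ B(s,t)\ge2^jne^{s/n}
\text{ for some integer }s\ge\sqrt n\text{ with }t-H\le s\le t\bigr\}.
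\]
The \emph{alarms} of the cycle are $\tau$ and those $\sigma_j<\tau$ for which
$j\le j_{\max}:=\lceil4\log_2\ell\rceil$. The control $A^*$ coincides with
$\bA$ except during \emph{trials}. Trials have no effect on $\bA$ and may
extend into later cycles.

An alarm is ignored if a trial is in progress. Otherwise, at an alarm
$\sigma$, find the smallest $u\in\{1,2,4,\dots\}$ with
$u\le\sigma\wedge(H/220)$ such that
\begin{equation}\label{window}
u\,|a-\bA_{\sigma-}|^2\ge\ell/16,\qquad\text{where }a=(X_\sigma-X_{\sigma-u})/u.
\end{equation}
If there is no such $u$, do nothing. If there is, start a trial of the value
$a$, with the score
\[
U_t=\int_\sigma^t(|\bA_s|^2-|a|^2)\,ds+2\int_\sigma^t(a-\bA_s)\cdot dX_s
+c\sum_{\sigma<s\le t}I(\bA_s\ne\bA_{s-}).
\]
Set $A^*=a$ until $U$ falls to $-1$, which we call a \emph{failure}. Then set
$A^*=\bA$ until $U\ge0$, then $A^*=a$ until the next failure, and so on. The
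trial ends at time $\sigma+220u$ or at the $\lceil\sqrt\ell\rceil$-th failure,
whichever comes first. In particular, it lasts at most $H$.

\section{Proofs}\label{sec:proofs}
We assume that $n\ge n_0$, increasing $n_0$ when necessary. This is enough.
For $n<n_0$, part~(i) follows from $0\le V(T,S)\le T$, and part~(ii) follows
from the case $n=n_0$, because $J_T$ increases with $T$.

\subsection{Proofs of the auxiliary results}
\begin{proof}[Proof of Proposition~\ref{prop}]
We have
\[
\varphi'(r)=2r\int_0^1u^{d-1}e^{-r^2(1-u^2)/2}du
=2r^{1-d}e^{-r^2/2}\int_0^rs^{d-1}e^{s^2/2}ds.
\]
The second expression shows that the smooth function $\varphi(|z|)$ solves
$Lf=1$. The first shows that $\varphi'(r)/r$ decreases strictly from $2/d$ to
$0$. Hence the ratio in \eqref{g} tends to infinity at $0$ and at $\infty$,
and has a minimizer $b$.

The function $y(r)=g\varphi(r)-r^2$ attains its maximum $c$ at $b$, so
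$y'(b)=0$ and $y''(b)\le0$. Since $y'(r)/r$ is strictly decreasing, $b$ is
unique, $y$ increases on $[0,b]$, and $2g/d-2>0$. Next, $L|z|^2=d+|z|^2$ gives
$L[y(|z|)]=g-d-|z|^2$. This is \eqref{HJB} inside the ball. At $|z|=b$ it reads
$g-d-b^2=y''(b)/2\le0$, which gives \eqref{HJB} outside.
\end{proof}

The next two lemmas concern one cycle. By the strong Markov property,
conditionally on the past at the beginning of the cycle, the noise is a
Brownian motion and the shifted signal is deterministic. We keep the notation
$W,\theta$ for them. The band control and the statistics $M,B,\Lambda$ are
continued beyond $\tau$ as if there were no restart. Put
\[
m_t=\theta_t-\frac1t\int_0^t\theta_s\,ds,\qquad
\beta_t=W_t-\int_0^t\frac{W_s}s\,ds.
\]
Then $|m_t|\le2$, the function $tm_t$ is constant between jumps of $\theta$,
and $m_t=0$ before the time $\nu$ of the first jump. A computation of
covariances shows that $\beta$ is a Brownian motion and that $W_t$ is
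independent of $\cG_t=\sigma(\beta_s,\,s\le t)$. Moreover,
\begin{equation}\label{dM}
dM_t=\frac{m_t\,dt+d\beta_t}t,\qquad
\xi_{s,t}=\int_s^t\frac sr\,(m_r\,dr+d\beta_r),\qquad
v_{s,t}=\int_s^t\frac{s^2}{r^2}\,dr.
\end{equation}
So $B$, $\Lambda$ and the process $(Z_t)_{t\ge1}$ of the band control are
adapted to $(\cG_t)$. Up to time $\nu$, the processes $B(s,\cdot)$ and
$\Lambda$ are mixtures of exponential martingales. In particular,
\begin{equation}\label{false}
\E\bigl[(1+\log\tau)\,I(\tau\le\nu,\ \tau<\infty)\bigr]\le1/K.
\end{equation}
We also use two bounds proved in the appendix. With $\xi=\xi_{s,t}$,
$v=v_{s,t}$ and any $|x|\le2$,
\begin{align}
\log B(s,t)&\le\frac{|\xi|^2}{2(v+1/4)},\label{Bup}\\
\log B(s,t)&\ge x\cdot\xi-\frac{|x|^2v}2-\frac d2\log(1+|x|^2v)
-2\log\bigl(1+\log(1+v\wedge|x|^{-2})\bigr)-C.\label{Blow}
\end{align}

Let $\Gamma(s,t]$ be the cost of the band control on $(s,t]$, and let
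$\Gamma(s,t]=0$ if $t\le s$.

\begin{lemma}\label{lem:band}
For bounded $(\cG_t)$-stopping times $1\le t_0\le t_1$,
\begin{equation}\label{identity}
\E\Gamma(t_0,t_1]=\E\biggl[g\log\frac{t_1}{t_0}
+\int_{t_0}^{t_1}\Bigl(|m_t|^2+\frac{m_t\cdot(2Z_t+\nabla\psi(Z_t))}{\sqrt t}\Bigr)dt
+\psi(Z_{t_0})-\psi(Z_{t_1})\biggr].
\end{equation}
If $t_0,t_1$ are deterministic, then
$\|\Gamma(t_0,t_1]\|_{L^2}\le C\bigl(1+\log(t_1/t_0)+\int_{t_0}^{t_1}|m_t|^2dt\bigr)$.
\end{lemma}

\begin{proof}
Switches do not accumulate, since $M$ is continuous. Between them,
$dZ=Z\,dt/(2t)+(m\,dt+d\beta)/\sqrt t$, and at each of them $\psi(Z)$ falls
from $c$ to $0$. By It\^o's formula, the number $N$ of switches in $(t_0,t_1]$
satisfies
\[
cN=\int_{t_0}^{t_1}\frac{g-d-|Z_t|^2}t\,dt
+\int_{t_0}^{t_1}\frac{\nabla\psi(Z_t)\cdot(m_t\,dt+d\beta_t)}{\sqrt t}
+\psi(Z_{t_0})-\psi(Z_{t_1}).
\]
Also $\theta_t-A_t=m_t+Z_t/\sqrt t-W_t/t$, so that
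$\E(|\theta_t-A_t|^2\mid\cG_t)=|m_t+Z_t/\sqrt t|^2+d/t$. Adding the two
contributions gives \eqref{identity}. The $L^2$ bound follows from the same
two representations, Minkowski's inequality, $|Z_t|\le b$, and
$|m_t|/\sqrt t\le|m_t|^2+1/t$.
\end{proof}

Let $T_0$ be the time left until the horizon, let $\zeta=\tau\wedge T_0$, and
let $k$ be the number of jumps of $\theta$ in $(0,\zeta]$. The cost of $\bA$ in
the cycle, including the restart, is at most $C+\Gamma(1,\zeta]$. A cycle with
$T_0<1$ costs at most $C$, so we assume $T_0\ge1$.

The \emph{marks} $s_1<s_2<\dots$ are the distinct integers obtained by rounding
the jump times upwards. We also allow a coarser first mark. If the first jump
has size $\Delta=\theta_\nu-\theta_{\nu-}$, then $s_1$ may be any integer with
$s_1\ge\nu$ and $|\Delta|^2(s_1-\nu)\le1$, provided that there are no jumps in
$(\nu,s_1]$. Put $s_0=0$, let the last mark be followed by $\infty$, and define
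\[
Q=\sum_{j\ge1:\,s_j<\zeta}\log\frac1{q(s_j-s_{j-1})},\qquad
\tm_t=\sum_{j\ge1}\frac{s_jm_{s_j}}t\,I(s_j\le t<s_{j+1}).
\]

\begin{lemma}\label{lem:cycle}
Let $t_0\ge1$ be deterministic, and let $F\in\cG_{t_0}$ be contained in
$\{\zeta\ge t_0\}$. Then
\[
\E\bigl[\Gamma(t_0,\zeta]\,I_F\bigr]\le\E[\Xi I_F]
+C\Bigl(\PP(F)\int_0^{t_0}|\tm_t|^2dt\Bigr)^{1/2},
\]
where
\[
\Xi=g\log\zeta+2(1+C\ell^{-1/2})(\log K+Q)+C(k+1)\sqrt\ell+C\zeta/n.
\]
In particular, $\E\Gamma(1,\zeta]\le\E\Xi$.
\end{lemma}

\begin{proof}
Write $\cE=\int_0^\zeta|m_t|^2dt$. The functions $m$ and $\tm$ differ only
between a jump and its mark, so $\int_0^\zeta|m-\tm|^2dt\le16k$. At most $k$
marks precede $\zeta$. For them put
$e_j=\int_{s_j}^{s_{j+1}\wedge\zeta}|\tm_t|^2dt$, so that $\sum e_j\le2\cE+Ck$.

The renewal sequence that consists of exactly these marks has probability at
least $e^{-Q}/2$. Therefore
\[
\sum_{j\ge1:\,s_j<\zeta}\log B(s_j,s_{j+1}\wedge\zeta)
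\le Q+\log\bigl(2K(1+\log\zeta)\bigr).
\]
Apply \eqref{Blow} with $x=m_{s_j}$ to each term. Use \eqref{dM}, the identity
$2\tm\cdot m-|\tm|^2=|m|^2-|m-\tm|^2$, and the elementary inequalities
\[
\log(1+y)\le y/\sqrt\ell+\log\sqrt\ell,\qquad
\log(1+\log(1+y))\le\log(1+\ell)+y/n
\]
(the first for $y=e_j$, the second for lengths of time intervals). We obtain
\begin{equation}\label{wald}
(1-C\ell^{-1/2})\,\cE+2\int_0^\zeta\tm_t\cdot d\beta_t
\le2\log K+2Q+C(k+1)\sqrt\ell+C\zeta/n.
\end{equation}

On an interval $[s,t]$ without jumps, $m_r$ is a multiple of $1/r$, and
$(s^{-1/2}-t^{-1/2})^2\le s^{-1}-t^{-1}$. Hence
$\int_s^t|m_r|r^{-1/2}dr\le2(\int_s^t|m_r|^2dr)^{1/2}$. Summing over the $k$
intervals that follow jumps gives
\[
\int_0^\zeta|m_r|\,r^{-1/2}dr\le\cE/\sqrt\ell+k\sqrt\ell.
\]
Now use \eqref{identity} with $t_1=\zeta$ on $F$ and $t_1=t_0$ otherwise, and
bound $\E[\cE I_F]$ by \eqref{wald}. The part of the stochastic integral after
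$t_0$ has zero mean on $F$. The part before $t_0$ is estimated by the
Cauchy--Schwarz inequality. It vanishes if $t_0=1$.
\end{proof}

Consider now a trial that starts at $\sigma$ with parameters $u,a$, and let $f$
be its number of failures. Call a period \emph{active} if the rule prescribes
$A^*=a$ in it, and \emph{passive} otherwise. The \emph{gain} $G$ of the trial
is the total increment of $U$ over the active periods, minus $2c(f+1)$. An
active period increases $U$ by at least $-1-c$, and a passive one by at most
$1+c$. Thus
\begin{equation}\label{gain}
G\ge U_{\rm end}^+-C(f+1)\ge-C\sqrt\ell,
\end{equation}
where $U_{\rm end}$ is the final score.

\begin{lemma}\label{lem:trial}
(a) Let $\sigma'\ge\sigma$ be a bounded stopping time. Given $\cF_\sigma$, the
expected number of failures up to $\sigma'$ is at most $C$ plus $C$ times the
expected cost of $\bA$ on $(\sigma,\sigma']$.

(b) On the event that $\theta$ equals a constant $\theta^+$ on
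$[\sigma,\sigma+220u]$,
\[
\E(f^4\mid\cF_\sigma)\le C(1+u|a-\theta^+|^2)^4.
\]
\end{lemma}

\begin{proof}
Put $y=\bA-a$. By \eqref{observable}, the continuous part of $U$ has quadratic
variation $4|y|^2dt$ and drift $|\bA-\theta|^2-|a-\theta|^2$. This drift lies
between $\frac12|y|^2-2|a-\theta|^2$ and $2|\bA-\theta|^2-\frac12|y|^2$. Hence
the drift of $e^{U/4}$ is at most $\frac12e^{U/4}|\bA-\theta|^2$, and the drift
of $e^{-U/4}$ is at most $\frac12e^{-U/4}|a-\theta|^2$.

(a) In passive periods $e^{U/4}$ is bounded by $e^{c/4}$, and it jumps only
when $\bA$ switches. So its total increment over these periods has mean at
most $C$ times the expected cost of $\bA$. On the other hand, each completed
passive period increases it by at least $1-e^{-1/4}$, and an incomplete one
decreases it by at most $1$.

(b) In active periods $e^{-U/4}$ is bounded by $e^{1/4}$ and can jump only
downwards. Each active period that ends in a failure increases it by at least
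$e^{1/4}-1$. As in (a), the expected number of failures still to come, seen
from $\sigma$ or from any failure, is at most $\alpha=C(1+u|a-\theta^+|^2)$.
Iterating Markov's inequality gives
$\PP(f\ge i\lceil2\alpha\rceil\mid\cF_\sigma)\le2^{-i}$ for all $i\ge1$.
\end{proof}

The last lemma shows that no control learns a level at a lower rate than $g$.

\begin{lemma}\label{lem:learn}
Let $\theta_t\equiv\vartheta$, where $\vartheta$ is independent of $W$ and has a
smooth compactly supported density $p$ with finite Fisher information. For
$1\le t_0\le t_1$, every bounded control has expected cost at least
$g\log(t_1/t_0)-C_p$ on $(t_0,t_1]$. Here $C_p$ depends only on $c$, $d$ and the
Fisher information.
\end{lemma}

\begin{proof}
The posterior density is proportional to $p(x)e^{-t|x-M_t|^2/2}$. Integration
by parts gives $\E(\vartheta-M_t\mid\cF_t)=\rho_t/t$, where
$\rho_t=\E(\nabla\log p(\vartheta)\mid\cF_t)$. The second moment of $\rho_t$ is
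at most the Fisher information.

Between switches, $dZ=Z\,dt/(2t)+((\vartheta-M)\,dt+dW)/\sqrt t$. At a switch
$\psi(Z)$ falls by at most $c$. It\^o's formula applies to $\psi$ by
mollification, since $\nabla\psi$ is Lipschitz and $Z$ spends zero time on the
sphere $|z|=b$. Using also $\vartheta-A=\vartheta-M+Z/\sqrt t$ and
$\E|\vartheta-M_t|^2=d/t$, we find that the expected cost is at least
\[
-c+\E\int_{t_0}^{t_1}\Bigl(\frac{L\psi(Z_t)+|Z_t|^2+d}t
+\frac{\rho_t\cdot(2Z_t+\nabla\psi(Z_t))}{t^{3/2}}\Bigr)dt.
\]
Put $y=(|Z_t|^2-b^2)^+$, so that $|Z_t|\le b+\sqrt y$. By \eqref{HJB} the
integrand is at least
\[
\frac{g+y}t-\frac{|\rho_t|(C+2\sqrt y)}{t^{3/2}}
\ \ge\ \frac gt-\frac{C|\rho_t|}{t^{3/2}}-\frac{|\rho_t|^2}{t^2}.
\]
The expectations of the last two terms are integrable on $[1,\infty)$.
\end{proof}

\subsection{Proof of the main theorem}
Denote the claimed price of a jump by $\Pi=(2+g)\ell-(g-d)\log\ell$.

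\step{The lower bound}
We bound from below the average cost for a random signal. Split $[0,T]$ into
blocks $0,\dots,S$ of length $T_1=T/(S+1)\ge n/2$. Fix a density $p$ as in
Lemma~\ref{lem:learn}, supported in the ball of radius $1/4$. Take independent
levels $\vartheta_0,\dots,\vartheta_S$ such that
$\vartheta_i-((-1)^i/2,0,\dots,0)$ has density $p$. Put $w=256\ell$ and
$n_1=\lfloor T_1/(4w)\rfloor$. In block $i\ge1$ the signal jumps from
$\vartheta_{i-1}$ to $\vartheta_i$ at time $\nu=jw+\eta$ from the beginning of
the block. Here $j$ is uniform on $\{0,\dots,n_1-1\}$, $\eta$ is uniform on
$[0,w/2]$, and all choices are independent.

Let $|A|\le1$. By Lemma~\ref{lem:learn}, block $0$ costs at least $g\ell-C$. In
any other block, condition on $\nu$ and on everything before it. The same
lemma shows that the expected cost on $(\nu+w,T_1]$ is at least
\begin{equation}\label{low1}
g\log\frac{T_1}{2w}-C\ge g\ell-g\log\ell-C.
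\end{equation}

We now estimate the error on $[0,t_j]$, where $t_j=(j+1)w\le\nu+w$. Condition
on the previous blocks, and subtract the old level from the drift and from
$A$. By symmetry, assume that the first coordinate of the jump $\Delta$ is at
least $1/2$. Let $\PP_{j,\eta,\Delta}$ be the law of the observations in the
block, and let $\PP_j$ be its average over $(\eta,\Delta)$. Let $\QQ$ have
density $\exp(\int A\cdot dX-\frac12\int|A|^2dt)$ with respect to Wiener measure.
By Girsanov's theorem, the relative entropy of $\PP_{j,\eta,\Delta}$ with
respect to $\QQ$ on $\cF_{t_j}$ is half the expected error. Averaging over
$(\eta,\Delta)$ gives
\[
\frac12\,\E_j\int_0^{t_j}|A_t-\theta_t|^2dt
=\KL(\PP_j\|\QQ)\big|_{\cF_{t_j}}+\mathcal I_j,
\]
where $\mathcal I_j$ is the mutual information between $(\eta,\Delta)$ and the
observations up to $t_j$.

Let $D_j\in\cF_{t_j}$ be the event that $j$ is the first index with
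$X^1_{(j+1)w}-X^1_{jw}>w/8$. These events are disjoint, and
$\PP_j(D_j)\ge1-n_1e^{-w/128}\ge1-1/n$. By the data processing inequality, the
relative entropy above is at least $(1-1/n)\log(1/\QQ(D_j))-\log2$. By Jensen's
inequality, its average over $j$ is at least
$(1-1/n)\log n_1-\log2\ge\ell-\log w-C$.

To bound $\mathcal I_j$, let $\hat\eta$ minimize $X^1_{jw+t}-t/4$ over
$t\in[0,w]$, and let $\hat\Delta=2(X_{t_j}-X_{t_j-w/2})/w$. By time inversion,
\[
\PP_j(|\hat\eta-\eta|>x)\le2\PP\bigl(\sup_{t\ge x}W^1_t/t\ge1/4\bigr)\le2e^{-x/32}.
\]
So $\E_j|\hat\eta-\eta|\le64$, and $\eta-\hat\eta$ has differential entropy at
most $C$. The Gaussian vector $\Delta-\hat\Delta$ has entropy at most
$C-\frac d2\log w$. The sum of these two entropies bounds the conditional
entropy of $(\eta,\Delta)$, whose unconditional entropy is at least $\log w-C$.
Hence $\mathcal I_j\ge(1+d/2)\log w-C$.

The expected error on $[0,t_j]$ is therefore at least $2\ell+d\log\ell-C$.
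With \eqref{low1}, each of the blocks $1,\dots,S$ costs at least $\Pi-C$. This
proves the lower bound in \eqref{main}.

\step{Proof of part (ii)}
Call a cycle \emph{false} if it contains no jump and ends before the horizon.
At most $S+1$ cycles are not false. The number $\cN$ of all cycles is bounded,
since $\tau\ge1$. By \eqref{false}, the sum of $1+\log\tau$ over the false
cycles has mean at most $\E\cN/K$. Thus, for every restarted control,
\begin{equation}\label{count}
\E\cN\le2(S+1).
\end{equation}
For the other cycles we use $\log\zeta\le\ell+\zeta/n$. This gives
$\E\sum\log^+\zeta\le(S+1)\ell+CS$.

For $A^\circ$ we have $\log(1/q(x))\le\ell+C\log\ell+Cx/n$, and so
\[
\Xi\le g\log\zeta+2k\ell+C(k+1)\sqrt\ell+C\zeta/n.
\]
Sum Lemma~\ref{lem:cycle} over the cycles and use $\sum k\le S$,
$\sum\zeta\le nS$ and \eqref{count}. Part~(ii) follows.

\step{Decomposition of the cost of $A^*$}\label{st:decomp}
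Freeze the signal after $T$ and move the horizon to $T'=T+n$. This can only
increase the cost. A trial in progress at $T'$ is cut there, which preserves
\eqref{gain}. Both $|A^*|$ and $|\bA|$ are at most $2\sup_{t\le T'}|X_t|$, so
$\int(A^*-\bA)\cdot dW$ has zero mean. Each active period requires at most two
switches. Hence \eqref{observable} gives
\[
J_T(\theta,A^*)\le\E\sum_{\rm cycles}R,
\]
where $R$ is the cost of $\bA$ in a cycle minus the gains of the trials
started by the alarms of that cycle. By \eqref{gain}, these trials add at most
$C\sqrt\ell\log\ell\le C\ell^{2/3}$ to $R$.

The first term in \eqref{q} gives $Q\le k(\ell+C)+\zeta/n$. Since $g>1$, there is
a constant $C_0$ such that
\begin{equation}\label{crude}
\begin{split}
\Xi-\Pi k-C_0\zeta/n&\le g\ell(1-k)+C(k+1)\sqrt\ell\\
&\le C\sqrt\ell+g\ell\,I(k=0)-\tfrac12\ell\,I(k\ge2).
\end{split}
\end{equation}
Define the \emph{excess} of a cycle by
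\[
Y=R-\Pi k-(C_0+2g+4)\,\zeta/n.
\]
It remains to prove that
\begin{equation}\label{goal}
\E\sum_{\rm cycles}Y\le g\ell+CS.
\end{equation}

Let $\nu<\nu'$ be the times from the beginning of a cycle to the next two jumps
(infinite if absent), and let $\Delta$ be the size of the first. The cycle is
called
\begin{itemize}\itemsep0pt
\item \emph{final} if $\nu=\infty$;
\item \emph{easy} if it is not final and $\nu\le\sqrt n$, or $\nu>n\ell$, or both
$\nu'-\nu>\sqrt n$ and $|\Delta|^2h\le1$;
\item \emph{crowded} if it is neither final nor easy, and $\nu'-\nu\le\sqrt n$;
\item \emph{regular} otherwise.
\end{itemize}
The type is determined by the starting time of the cycle. In
steps~\ref{st:easy}--\ref{st:last}, expectations are conditional on the past
at that time. For a cycle that is not final, $\PP(k=0)\le\ell^{-4}$ by
\eqref{false}.

\step{Easy and crowded cycles}\label{st:easy}
If $\nu\le\sqrt n$, use the third term of \eqref{q} for the first mark. If
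$\nu'-\nu>\sqrt n$ and $|\Delta|^2h\le1$, round $\nu$ up to a multiple of $h$ and
use the second term. For $\delta\le1/2$, both cases give
$Q\le k(\ell+C)+\zeta/n-\delta\ell I(k\ge1)$, which lowers the bound
\eqref{crude} by $2\delta\ell I(k\ge1)$. If $\nu>n\ell$, then
$\zeta/n\ge\ell I(k\ge1)$, and the spare multiple of $\zeta/n$ in $Y$ has the same
effect. By Lemma~\ref{lem:cycle},
\begin{equation}\label{easy}
\E Y\le-\delta\ell\qquad\text{for an easy cycle.}
\end{equation}
For a crowded cycle, \eqref{crude} gives
$\E Y\le C\ell^{2/3}-\frac12\ell\,\PP(k\ge2)$, and therefore
\begin{equation}\label{crowded}
\E Y\le C+C\ell^{2/3}\,\PP(k=1)\qquad\text{for a crowded cycle.}
\end{equation}
If $k=1$ here, then $\nu\le\tau<\nu'$, so the next cycle is easy.

\step{False alarms and final cycles}\label{st:false}
Consider a regular or a final cycle. In the latter case let $\nu$ denote the
time left until $T'$. The maximal inequality for the martingales $B(s,\cdot)$
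gives
\begin{equation}\label{alarms}
\PP(\sigma_j\le\nu)\le2^{-j},\qquad
\PP(\sigma_j\in[\nu-H,\nu]\text{ for some }j)\le(2H+1)/n.
\end{equation}
We claim that the trials started by the alarms up to $\nu$ add at most $C$ to
$\E R$. The event that $\tau\le\nu$ or some $\sigma_j$ lies in $[\nu-H,\nu]$ has
probability at most $2\ell^{-4}$, so it contributes at most $C$. Outside this
event, each such trial starts at some $\sigma_j$ and is over by
$t_1=(\sigma_j+H)\wedge\nu\wedge\tau$. Put $t_0=\sigma_j\wedge\nu\wedge\tau$. Since
$\sigma_j\ge\sqrt n\ge H$, formula \eqref{identity} with $m=0$ gives
\[
\E\Gamma(t_0,t_1]\le(g+c)\,\PP(\sigma_j\le\nu).
\]
By Lemma~\ref{lem:trial}(a) and \eqref{gain}, the trial at $\sigma_j$
contributes at most $C2^{-j}$. This proves the claim.

Furthermore, $\E\Gamma(1,\tau\wedge\nu]\le g\ell+g\,\E\zeta/n+C$ by
\eqref{identity}. In particular,
\begin{equation}\label{final}
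\E Y\le g\ell+C\qquad\text{for a final cycle.}
\end{equation}

\step{The neighbourhood of a regular jump}
From now on the cycle is regular, that is,
\[
\sqrt n<\nu\le n\ell,\qquad\nu'-\nu>\sqrt n,\qquad1/h<|\Delta|^2\le4.
\]
Let $\theta^-$ and $\theta^+$ be the levels before and after $\nu$. Put
\[
w=\ell/|\Delta|^2,\qquad t_0=\nu+10w,\qquad s_1=\lceil\nu\rceil.
\]
Let $\Omega_1$ be the event that $|W_t|\le n^{-1/5}t$ for all $t\ge\sqrt n/2$ and
\[
|W_t-W_s|\le0.01\sqrt{\ell\,((t-s)\vee1)}\qquad
\text{for all }\nu-H\le s\le t\le\nu+H.
\]
By the appendix, $\PP(\Omega_1^c)\le CH^2n^{-\kappa}$ with $\kappa=\kappa(d)>0$. We fix
\begin{equation}\label{delta}
\delta=\min\{1/20,\ \kappa/8,\ 1/(8g)\}.
\end{equation}
Then $\PP(\Omega_1^c)\le\ell^{-4}$, $8\le w\le H/65$ and $g\log w\le\ell/4$. On
$\Omega_1$ we have the following three facts.

\smallskip
(F1) \emph{On $[\nu,\nu+H]$ the band control stays within $3n^{-1/5}$ of
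$\theta^-$, and $\Gamma(\nu,t]\le|\Delta|^2(t-\nu)+C$.}

Indeed, on $[\nu-H,\nu+H]$ we have $|M_t-\theta^-|\le2n^{-1/5}$ and
\[
|M_t-M_s|=|X_t-X_s-(t-s)M_s|/t\le CH/t<b/\sqrt t.
\]
So there is at most one switch in this interval, and after $\nu$ the squared
error is at most $|\Delta|^2+Cn^{-1/5}$.

\smallskip
(F2) \emph{We have $\log B(s,t)\le0.6\ell$ for $t\in[\nu,\nu+w]$ and
$s\in[t-H,t]$, while $\log B(s_1,t_0)\ge4\ell$. Consequently $\tau\le t_0$.}

For $t\in[\nu,t_0]$ and $s\in[t-H,t]$, the same formula for $M_t-M_s$ gives,
uniformly as $n\to\infty$,
\[
\xi_{s,t}=\Delta(t-s\vee\nu)+W_t-W_s+o(1),\qquad v_{s,t}=t-s+o(1).
\]
If $t\le\nu+w$, then $|\xi|\le(1.02+o(1))\sqrt{\ell(v+1/4)}$, and we apply
\eqref{Bup}. At $(s_1,t_0)$, inequality \eqref{Blow} with $x=\Delta$ gives
$\log B\ge(5-0.01\sqrt{10})\ell-C\log\ell$. Finally,
$\Lambda_{t_0}\ge q(s_1)B(s_1,t_0)/2\ge n^2/C$, which exceeds $K(1+\log t_0)$.

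\smallskip
(F3) \emph{At an alarm $\sigma\in[\nu+w/2,t_0]$, the rule \eqref{window} selects
$u\in[w/20,w/4]$.}

For $1\le u\le w/2$, by (F1), the quantity $\sqrt{u/\ell}\,|a-\bA_{\sigma-}|$
differs from $\sqrt{u/w}$ by at most $0.02$. So it is below $1/4$ for $u<w/20$,
and above $1/4$ for a power of two in $[w/8,w/4]$.

\step{The delay of the alarm}
Let $j^*$ be the smallest $j$ with $\sigma_j>\nu$. It is $\cG_\nu$-measurable, and
\eqref{alarms} gives $\E j^*\le2$ and $\PP(j^*>j_{\max})\le\ell^{-4}$. Define
\[
\sigma^*=t_0\wedge\inf\{t\ge s_1:B(s_1,t)\ge2^{j^*}ne^{s_1/n}\}.
\]
Apply \eqref{Blow} at $(s_1,\sigma^*)$ with $x=m_{s_1}=\Delta\nu/s_1$. By
\eqref{dM}, $\E[x\cdot\xi]=\E[|x|^2v]$. Also
$|\Delta|^2(\sigma^*-\nu)-C\le|x|^2v\le10\ell$. Hence
\begin{equation}\label{delay}
\E\,|\Delta|^2(\sigma^*-\nu)\le2\ell+d\log\ell+\frac{2\nu}n
+4\log\bigl(1+\log(1+4|\Delta|^{-2})\bigr)+C.
\end{equation}

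\step{The gain of the trial}
Let $\Gamma_1=\Gamma(\nu,\tau\wedge t_0]$. Let $G_1$ be the total gain of the
trials started by the alarms of this cycle after $\nu$. We prove that
\begin{equation}\label{key}
\E(\Gamma_1-G_1)\le\E\,|\Delta|^2(\sigma^*-\nu)-g\log w+C.
\end{equation}

Put $\sigma=\tau\wedge\sigma_{j^*}$. Let $E_1\in\cF_\sigma$ be the event that
$\nu+w/2\le\sigma\le\sigma^*$ and a trial with $w/20\le u\le w/4$ starts at
$\sigma$. This trial is scheduled to end between $\nu+11w$ and $\nu+65w$, hence
before $\nu'$. On $E_1$,
\[
\chi:=u|a-\theta^+|^2=\frac{|W_\sigma-W_{\sigma-u}|^2}u
\le\frac{80}w\sup_{t\le10w}|W_{\nu+t}-W_\nu|^2.
\]
The law of the right-hand side depends only on $d$ and has all moments. By
Lemma~\ref{lem:trial}(b),
\begin{equation}\label{moments}
\E[(\chi^4+f^4)I_{E_1}]\le C.
\end{equation}

Let $E_2=\{\nu+w/2\le\tau\le t_0\}\in\cF_\tau$. On $E_2$ the signal is constant
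during the first $65w$ time units after $\tau$. Let $\Gamma_2$ be the cost of
the band control of the next cycle on its own time interval $(1,w]$. By
Lemma~\ref{lem:band}, on $E_2$,
\begin{equation}\label{next}
\E(\Gamma_2\mid\cF_\tau)\ge g\log w-c,\qquad\E(\Gamma_2^2\mid\cF_\tau)\le C\ell^2.
\end{equation}
The same lemma gives $\|\Gamma_1\|_{L^2}\le C\ell$.

On $E_1$ define $\cM=2\int_\sigma^{\sigma'}(a-\bA)\cdot dW$, where $\sigma'$ is the
earliest of the end of the trial, the end of the next cycle and, if
$\tau>t_0$, the time $t_0$. By Lemma~\ref{lem:band} for this cycle and the next
one, the error of $\bA$ on $(\sigma,\sigma']$ has mean at most $C\ell$ on $E_1$. So
$\E[\cM I_{E_1}]=0$ and $\E[\cM^2I_{E_1}]\le C\ell$.

With a sufficiently large $C$, consider
\[
\Psi=|\Delta|^2(\sigma^*-\nu)-g\log w+C
+I_{E_1}\bigl(Cf+220\chi-\cM\bigr)+I_{E_2}\bigl(g\log w-\Gamma_2\bigr).
\]
By \eqref{moments} and \eqref{next}, $\E\Psi$ is at most the right-hand side of
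\eqref{key}. Both $\Psi$ and $(\Gamma_1-G_1)^+$ have $L^2$ norm at most $C\ell$.
By the Cauchy--Schwarz inequality, it suffices to show that
$\Gamma_1-G_1\le\Psi$ outside an event of probability at most $C\ell^{-2}$.

We exclude $\Omega_1^c$ and the following events: $\tau\le\nu$; some $\sigma_j$
lies in $[\nu-H,\nu]$; $j^*>j_{\max}$; $E_1$ holds and $f\ge\sqrt\ell$; $E_2$ holds
and the next cycle lasts at most $65w$. Their total probability is at most
$C\ell^{-2}$ by \eqref{false}, \eqref{alarms} and \eqref{moments}. On what
remains, $\sigma$ is the first alarm after $\nu$, and no earlier trial is in
progress at $\sigma$. By (F2),
\[
\nu+w\le\sigma_{j^*}\le\sigma^*,\qquad\tau\le t_0.
\]

Suppose first that $\tau<\nu+w/2$. Then neither $E_1$ nor $E_2$ holds, and $\tau$
is the only alarm of the cycle after $\nu$. By (F1) and \eqref{gain},
\[
\Gamma_1-G_1\le\ell/2+C\sqrt\ell\le3\ell/4\le\Psi.
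\]

Suppose now that $\tau\ge\nu+w/2$. Then $E_2$ holds, and so does $E_1$ by (F3).
The trial runs its full length, covers $(\sigma,\tau+w]$, and ends within the
next cycle. The later alarms of the present cycle are therefore ignored. By
\eqref{observable} and \eqref{gain},
\[
G_1\ge\Gamma(\sigma,\tau]+\Gamma_2-220\chi+\cM-C(f+1).
\]
By (F1), $\Gamma_1\le|\Delta|^2(\sigma^*-\nu)+C+\Gamma(\sigma,\tau]$. Subtracting
gives $\Gamma_1-G_1\le\Psi$, and \eqref{key} is proved.

\step{The excess of a regular cycle}\label{st:last}
The event $F=\{\tau>t_0\}$ has probability at most $\ell^{-4}$ by (F2), and
$\int_0^{t_0}|\tm|^2dt\le10\ell$. By Lemma~\ref{lem:cycle} and \eqref{crude},
\[
\E\bigl[\bigl(\Gamma(t_0,\zeta]-\Pi(k-1)-C_0\zeta/n\bigr)I_F\bigr]\le C.
\]
Note that $(k-1)I_F=k-I(k\ge1)$ and $\nu\le2\E\zeta$. Add to the last estimate
the two estimates of step~\ref{st:false}, and then \eqref{key} and
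\eqref{delay}. Since $\log w=\log\ell+\log|\Delta|^{-2}$, the terms in $\ell$ and
$\log\ell$ sum to $\Pi$, and we obtain
\[
\E Y\le\Pi\,\PP(k=0)+4\log\bigl(1+\log(1+4|\Delta|^{-2})\bigr)-g\log|\Delta|^{-2}+C.
\]
The part that depends on $\Delta$ is bounded above for $|\Delta|\le2$. Thus
\begin{equation}\label{regular}
\E Y\le C\qquad\text{for a regular cycle.}
\end{equation}

\step{Summation}
By \eqref{false}, the expected number of final cycles is at most
$1/(1-\ell^{-4})$. By \eqref{final}, they contribute at most $g\ell+C$ to
\eqref{goal}. Every crowded cycle with $k=1$ is followed by an easy one, so the
terms $C\ell^{2/3}\PP(k=1)$ in \eqref{crowded} are outweighed by \eqref{easy}.
What is left is at most $C$ per cycle by \eqref{crowded} and \eqref{regular},
hence at most $CS$ by \eqref{count}. This proves \eqref{goal} and the
theorem.\qed

\appendix
\section*{Appendix: Two Gaussian estimates}
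\emph{The mixture statistic.} For $\lambda>0$,
\[
\int e^{x\cdot\xi-|x|^2v/2}\,N(0,\lambda\,\mathrm{Id})(dx)
=(1+\lambda v)^{-d/2}\exp\frac{|\xi|^2}{2(v+1/\lambda)}.
\]
All components of $\pi$ have $\lambda\le4$, which gives \eqref{Bup}. For
\eqref{Blow}, keep only the component $\lambda=4^{2-i}$ for which
\[
\lambda/4<\max\{|x|^2,(1+v)^{-1}\}\le\lambda.
\]
Its exponent is at least $x\cdot\xi-|x|^2(v+1/\lambda)/2\ge x\cdot\xi-|x|^2v/2-1/2$,
and $1+\lambda v\le5(1+|x|^2v)$. Its weight is $1/(i(i+1))$, where
$i\le C(1+\log(1+v\wedge|x|^{-2}))$. This proves \eqref{Blow}.

\medskip\noindent
\emph{The event $\Omega_1$.} By time inversion, $\sup_{t\ge\sqrt n/2}|W_t|/t$ has
the law of $\sup_{t\le2/\sqrt n}|W_t|$. So the first condition in $\Omega_1$ fails
with probability at most $2d\exp(-n^{1/10}/(4d))$.

For the second condition, cut $[\nu-H,\nu+H]$ into $2H$ unit cells and put
$\varepsilon=1/300$. The condition holds if the oscillation of $W$ on each cell
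is at most $\varepsilon\sqrt\ell$, and $|W_t-W_s|\le\varepsilon\sqrt{\ell(t-s)}$
for all endpoints $s<t$ of cells. There are at most $CH^2$ such requirements.
By the reflection principle, each fails with probability at most
$2d\,n^{-\varepsilon^2/(8d)}$. Hence $\PP(\Omega_1^c)\le CH^2n^{-\kappa}$ with
$\kappa=\varepsilon^2/(8d)$.

\end{document}
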